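# How Many Real Samples Can Self-Generated Data Replace?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is often run on data from a generator fitted to the training set itself. We ask how many such examples can stand in for fresh real ones, if they may differ from a real sample by an amount $\gamma$ that the attack absorbs. For every class of densities bounded above and below, the answer at $\gamma=0$ is of order $n/\sqrt D$, where $D/n$ is the minimax risk of density estimation from $\Theta(n)$ samples. For $\gamma>0$ and classes closed under adding noise, the same formula holds up to $\sqrt{\log n}$, with the risk measured in a weaker norm. Beyond a critical $\gamma$ the answer is infinite. Mixing real data with draws from a learned generator attains these bounds. We also prove two converses without density bounds. Any class whose samples can be doubled with total variation error below $1/4$ is learnable at the parametric rate, and the constant $1/4$ is sharp. Doubling within radius $\gamma$, if it tolerates input noise, forces a generator that is accurate down to noise level nearly $\gamma$, in any dimension.

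## 1 Introduction

Carmon et al. (2019) improve adversarial training with additional real inputs. Gowal et al. (2021) obtain large gains from a generator that has seen only the original training set $S_1$. Xing, Song and Cheng (2022) analyze both procedures in linear and logistic models, treating real data as the output of an ideal generator. Their general theorem assumes that the generator is independent of $S_1$. The self-trained case, in which no information is added, is covered by a Gaussian example.

We compare self-generated and ideal data directly, without fixing a model or a loss. There are two questions.

*Q1: How many real examples can self-generated data replace, and how does the presence of an attack change this number?*

*Q2: Must the generator learn the distribution, and in what sense, or could some other way of producing data do better?*

Throughout, $S_1$ has $n$ examples from an unknown law in a class $\mathcal P$. We write $n_2^*(\gamma)$ for the largest number of examples by which $S_1$ can be enlarged while remaining within distance $\gamma$ of a true i.i.d. sample. At $\gamma=0$ this is the sample amplification problem of Axelrod et al. (2020). Adversarial training can afford $\gamma>0$ by slightly increasing the attack strength.

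**Contributions** First, we answer *Q1* for general classes. The ratio $n_2^*(\gamma)/n$ is governed by the inverse square root of a single minimax risk (Theorem 1). For densities of smoothness $\beta$ in dimension $d\ge3$, put $\gamma_n=n^{-(\beta+1)/(2\beta+d)}$. Then

$$
n_2^*(\gamma)\asymp n^{1-\frac{d}{4\beta+2d}}+n\,\frac{\gamma}{\gamma_n}\quad(\gamma\le c\gamma_n),\qquad n_2^*(\gamma)=\infty\quad(\gamma\ge C\gamma_n).
\tag{1}
$$

A vanishing tolerance therefore turns a vanishing fraction of extra data into an unlimited supply.

Second, the same theorem answers *Q2*. Up to the factors in its statement, no procedure improves on fitting a generator and mixing its output with real data. This includes procedures that alter or recombine the real examples.

Finally, we remove the density bounds. At $\gamma=0$ we find the exact error threshold below which amplification forces learning (Theorem 2). At $\gamma>0$ we prove a dimension-free converse (Theorem 3).

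## 2 Adversarial Training

Examples $z$ lie in a Polish space with distance $\operatorname{dist}$. Examples with different labels may be at infinite distance. For a loss $l\in[0,1]$, let
$$l_\epsilon(z,\theta)=\sup_{\operatorname{dist}(z,z')\le\epsilon}l(z',\theta).$$
Its population mean is $R(\theta,\epsilon)$, and its mean over a data set $S$ is $\widehat R_S(\theta,\epsilon)$. For data sets of size $N$, define
$$
\Delta(S,S')^2=\frac1N\sum_{i=1}^N\operatorname{dist}(z_i,z_i')^2 .
$$

**Definition 1.** An *amplifier* is a randomized map from $S_1$ to a data set $S$ of size $N=n+n_2$. It has *radius* $\gamma$ and *error* $\eta$ on $\mathcal P$ if the following holds for every $P\in\mathcal P$. When $S_1\sim P^{\otimes n}$, the output can be coupled with $S^*\sim P^{\otimes N}$ so that $\Pr(\Delta(S,S^*)>\gamma)\le\eta$. The number $n_2^*(\gamma)$ is the supremum of the $n_2$ attainable with error $1/10$.

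At radius zero the error is a total variation distance. At positive radius, adversarial training inherits the guarantees of $N$ real examples.

**Proposition 1.** *Let $S$ come from an amplifier with radius $\gamma$ and error $\eta$. Let $\widetilde\theta$ minimize $\widehat R_S(\cdot,\epsilon+u)$ over any model class, where $u>0$. With probability at least $1-\eta$,*
$$
R(\widetilde\theta,\epsilon)\le\inf_\theta R(\theta,\epsilon+2u)+\frac{2\gamma^2}{u^2}+2\max_{\epsilon'\in\{\epsilon,\epsilon+2u\}}\sup_\theta\big|\widehat R_{S^*}(\theta,\epsilon')-R(\theta,\epsilon')\big| .
$$

*Proof.* If $\Delta\le\gamma$, at most a fraction $\gamma^2/u^2$ of the points move farther than $u$. Hence, for every $\theta$,
$$
\widehat R_{S^*}(\widetilde\theta,\epsilon)\le\widehat R_S(\widetilde\theta,\epsilon+u)+\tfrac{\gamma^2}{u^2}\le\widehat R_S(\theta,\epsilon+u)+\tfrac{\gamma^2}{u^2}\le\widehat R_{S^*}(\theta,\epsilon+2u)+\tfrac{2\gamma^2}{u^2}.
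$$
Replace the two outer empirical risks by population risks. ∎

We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $H^2\le\mathrm{KL}\le\chi^2$. The quadratic Wasserstein distance is $W_2$.

## 3 Related Literature

Xing et al. (2022) and Xing (2023) compute the effect of generated data on specific adversarial estimators. Sehwag et al. (2021) bound the transfer of robustness by a Wasserstein distance, which is also the idea behind Proposition 1. These works do not determine the limits of all data-generating procedures.

The value of additional observations was studied by Le Cam (1974) and Mammen (1986). Axelrod et al. (2020) solve sample amplification for discrete distributions and Gaussian means. The closest work is Axelrod et al. (2024). They show that a $\chi^2$-accurate estimator yields an amplifier, so Theorem 1(i) at $\gamma=0$ is essentially theirs. Their lower bounds cover exponential families, product models and particular nonparametric classes. Bansal, Caro and Mahajan (2026) treat structured classes of Boolean functions. To our knowledge, the converse for arbitrary classes, the sharp threshold in Theorem 2 and the results at positive radius are new.

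Our converses use the information density, in the manner of Verdú and Han (1994), with the predictive decomposition of Yang and Barron (1999). The testing arguments are due to Le Cam and Birgé; see Birgé (2006). The noise comparison in Appendix C is related to the shifted composition rule of Altschuler and Chewi (2023). The value $\gamma_n$ is the Wasserstein estimation rate of Niles-Weed and Berthet (2022).

## 4 Main Result

### 4.1 General Replacement Result

**Assumption 1.**

*A1. Every $P\in\mathcal P$ has a density with values in $[1/b,b]$ with respect to a fixed probability measure $\lambda$.*

*A2 (needed only when $\gamma>0$). Examples are pairs $(x,y)\in\mathbb T^d\times\{0,1\}$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The measure $\lambda$ is uniform, and the labels are equally likely under every $P$. The distance is Euclidean within a label and infinite between labels. Adding independent noise to $x$ maps $\mathcal P$ into itself.*

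Under A2, let $\widehat e(k,y)$ be the Fourier coefficients of $e(\cdot,y)$, and set
$$
\|e\|_\gamma^2=\frac12\sum_{y}\sum_{k\in\mathbb Z^d}\frac{|\widehat e(k,y)|^2}{1/n+\gamma^2|k|^2}.
$$
At $\gamma=0$ this equals $n\|e\|^2_{L^2(\lambda)}$, which is defined on any space. The *effective dimension* is
$$
D_t(\gamma)=\inf_{q}\sup_{P\in\mathcal P}\mathbb E\|q-p\|_\gamma^2 ,
$$
where $q$ ranges over estimators based on $t$ samples.

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge3$. Put $\ell=1$ if $\gamma=0$ and $\ell=\log n$ otherwise. There are $c>0$ and an integer $C$, depending only on $b$ (and on $d$ if $\gamma>0$), such that:*

*(i) $n_2^*(\gamma)\ge\big\lfloor cn/\sqrt{1+D_{\lfloor n/2\rfloor}(\gamma)}\big\rfloor$.*

*(ii) If $D_{Cn}(\gamma)\ge C^2\ell$, then $n_2^*(\gamma)\le Cn\sqrt{\ell/D_{Cn}(\gamma)}$.*

*(iii) If $\gamma\ge n^{-1/2}$ and $D_{\lfloor n/2\rfloor}(\gamma)\le c$, then $n_2^*(\gamma)=\infty$.*

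The proof is in Section 6. The difference between the sample sizes $n/2$ and $Cn$ affects only constants whenever the risk follows a power law.

The two terms in the denominator of $\|\cdot\|_\gamma$ describe two ways in which a generator's error can go unnoticed. It can be hidden by sampling noise, or it can be undone by moving the inputs. The second mechanism is more effective at high frequencies.

Since $D_t(\gamma)\le b^2n$ always, even a fixed poor generator supplies order $\sqrt n$ examples. This agrees with the point at which the bias and variance bounds balance in Proposition 2 of Xing et al. (2022).

### 4.2 Clean versus Adversarial Training

**Example 1 (Smooth densities).** Let $d\ge3$ and $b>1$. Let $\mathcal P$ consist of all densities as in A1 and A2 with $\sum_{y,k}|k|^{2\beta}|\widehat p(k,y)|^2\le1$. Then (1) holds for large $n$, with no logarithmic loss. In particular, doubling the sample already requires the same radius, up to a constant, as unlimited generation.

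The same law holds for Gaussian inputs under any structural assumption, with constants free of the dimension.

**Proposition 2.** *Let $\mathcal P$ be any set of Gaussian laws on Euclidean $\mathbb R^d$ whose covariance eigenvalues lie in $[1/b,b]$. Let $r_t$ be its minimax risk for the loss $|\widehat\mu-\mu|^2+\|\widehat\Sigma-\Sigma\|_F^2$. If $r_{\lfloor n/2\rfloor}\le c$, then (i)–(iii) hold with*
$$
D_t(\gamma)=\frac{r_t}{1/n+\gamma^2},\qquad \ell=1,
$$
*and constants depending only on $b$.*

Suppose, for instance, that the structure leaves $s\gg1$ free parameters and $r_t\asymp s/t$. Then $n_2^*(\gamma)\asymp n(1+\gamma\sqrt n)/\sqrt s$ until $\gamma$ reaches order $\sqrt{s/n}$, and it is infinite afterwards. Appendix A proves Example 1 and Proposition 2.

### 4.3 The Generator Has to Learn

We now drop Assumption 1. The sample space is taken to be finite, as it is for digital images, only to justify the minimax theorem. No constant depends on its size. For an integer $K\ge2$, let
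$$
\eta_K=\max_{0\le u\le1}(u-u^K).
$$
Thus $\eta_2=1/4$, and $\eta_K\to1$ as $K\to\infty$.

**Theorem 2.** *Fix $K\ge2$ and $\zeta>0$.*

*(i) Let $\mathcal P$ be any class on a finite space. Suppose it has an amplifier from $n$ to $Kn$ examples with radius $0$ and error $\eta_K-\zeta$. Then some estimator $Q$ using $Cn$ samples satisfies $H^2(P,Q)\le C/n$ with probability at least $0.9$, for every $P\in\mathcal P$. Here $C$ depends only on $K$ and $\zeta$.*

*(ii) For all $n$ and $M$, there is a class on a finite space with such an amplifier of error $\eta_K+\zeta$, on which every estimator from $M$ samples has worst-case expected total variation error at least $0.9$.*

Exact doubling with error below $1/4$ is therefore confined to classes that can be learned as accurately as a model with boundedly many parameters. At positive radius this restriction disappears.

**Example 2 (Information below the attack scale).** Let $z=(y_1,\omega y_2,\dots,\omega y_K)$ with $\omega=\gamma/\sqrt K$. The $y_j$ are i.i.d. from an arbitrary unknown law on the unit ball. From each example, output the $K$ points $(y_j,0,\dots,0)$. Filling the zeros with fresh scaled draws gives a true sample, so this amplifier has radius $\gamma$ and error zero. It learns nothing.

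The example turns features that an attack could erase into whole new examples. Requiring amplification to survive input noise rules this out, and learning becomes necessary again. Write $P_\sigma=P*N(0,\sigma^2I)$.

**Theorem 3.** *Let $\mathcal P$ be any class on a finite subset of the unit ball of $\mathbb R^d$, and let $n^{-1/4}\le\gamma\le\sigma\le1/2$. Suppose that for every $0<\sigma'\le\sigma$, the class $\{P_{\sigma'}:P\in\mathcal P\}$ has an amplifier from $n$ to $2n$ examples with radius $\gamma$ and error $1/10$. Then some estimator $Q$ using $Cn\log(1/\gamma)$ samples from $P$ satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E\,\mathrm{KL}(P_\sigma\|Q_\sigma)\le C\,\frac{\gamma^2\log(1/\gamma)}{\sigma^2},
$$
*where $C$ is absolute.*

For comparison, $W_2(P,Q)\le\gamma$ gives the bound $\gamma^2/(2\sigma^2)$. Up to a logarithm, the ability to double the data already forces this accuracy. By Pinsker's inequality, $Q$ then approximates the risk under noise $\sigma$ of all models simultaneously. Theorems 2 and 3 are proved in Appendices B and C.

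## 5 How to Mix Real and Generated Data

**Algorithm 1.** The input is $S_1$ and an integer $m\ge1$ with $a=400m/n\le1$.

1. Fit a generator $Q$ to the first $\lfloor n/2\rfloor$ examples, and output those examples.
2. Fill $N'=\lceil n/2\rceil+m$ further positions. Independently for each, use a draw from $Q$ with probability $a$. Otherwise use the next unused real example, or an arbitrary point if none remains.

**Lemma 1.** *Suppose that for every $P\in\mathcal P$, with probability at least $0.97$ over $Q$, some law $P'$ satisfies*
$$
\chi^2(P'\|P)\le10^{-4}/n,\qquad W_2\big((1-a)P+aQ,\,P'\big)\le\gamma/10 .
$$
*Then $n_2^*(\gamma)\ge m$. If instead $W_2(Q,P)\le\gamma/10$ with probability at least $0.97$, then $n_2^*(\gamma)=\infty$.*

*Proof.* The number of generated positions is binomial with mean at least $200m$. By Chebyshev's inequality, it falls below $m$ with probability at most $0.02$. Otherwise the real examples do not run out.

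With an unlimited supply of real examples, Step 2 would produce an i.i.d. sample from $(1-a)P+aQ$, conditionally on the first half. Couple it coordinatewise to a sample from $P'$. By Markov's inequality, the root mean square displacement exceeds $\gamma$ with probability at most $0.01$. Since $N'\le n$, Pinsker's inequality lets us couple the latter sample to $P^{\otimes N'}$ with failure probability at most $0.01$.

When $Q$ is bad, use any coupling with $P^{\otimes N'}$. The conditional law of the coupled sample is then always $P^{\otimes N'}$, so together with the first half it is a true i.i.d. sample. The total error is at most $0.07$.

For the last assertion, draw every output from $Q$ and apply Markov's inequality in the same way. ∎

## 6 Proof of Theorem 1

### 6.1 Attainability

Write $D=D_{\lfloor n/2\rfloor}(\gamma)$ and take an estimator with risk at most $1+D$. Project it in $\|\cdot\|_\gamma$ onto the closed convex set of densities with values in $[1/b,b]$, with equally likely labels if $\gamma>0$. This does not increase its error. With probability at least $0.98$, the error $e=q-p$ satisfies $\|e\|_\gamma^2\le50(1+D)$.

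If $\gamma=0$, take $p'=p+ae$. Then $\chi^2(p'\|p)\le ba^2\|e\|_0^2/n$.

If $\gamma>0$, put $u_k=n\gamma^2|k|^2$. Let $e_1$ be the convolution of $e$ with the heat kernel whose multiplier is $\exp(-u_k)$. Since $|e_1|\le b$, the function $p'=p+ae_1$ is a density whenever $a\le b^{-2}$. The inequality $\exp(-2u)\le1/(1+u)$ gives
$$
\chi^2(p'\|p)\le ba^2\|e\|_\gamma^2/n .
$$

Peyre (2018, Theorem 1) shows that $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$. For densities $g\ge1/b$ and $g'$ on $\mathbb T^d$, this implies
$$
W_2(g,g')^2\le b\sum_{k\ne0}|\widehat g(k)-\widehat g'(k)|^2/|k|^2 .
\tag{2}
$$
Apply (2) within each label, and use $(1-\exp(-u))^2/u\le2/(1+u)$. We obtain
$$
W_2(p+ae,p')^2\le2ba^2\gamma^2\|e\|_\gamma^2 .
$$
In both cases Lemma 1 applies once $a^2(1+D)$ is a sufficiently small constant. This proves (i).

If $\gamma\ge n^{-1/2}$, then (2) gives $W_2(q,p)^2\le2b\gamma^2\|e\|_\gamma^2$. Take an estimator with risk at most $2c$ and use the last part of Lemma 1. This proves (iii).

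### 6.2 The information density

Let $v$ have prior $\pi$ on a finite set $V$, and let the data be i.i.d. from $P_v$. Define
$$
i_t(v;z_1,\dots,z_t)=\log\frac{\prod_jp_v(z_j)}{\sum_w\pi_w\prod_jp_w(z_j)},
$$
with value $-\infty$ when the numerator vanishes. For every data set, $\sum_v\pi_ve^{i_t(v;\cdot)}\le1$. We use three facts.

First, if $q_t$ is the posterior mean of $p_v$ after $t$ observations, then
$$
i_{t+1}-i_t=\log(p_v/q_t)(z_{t+1}).
\tag{3}
$$

Second, $i_t$ is symmetric in the observations. The Efron–Stein inequality and (3) give
$$
\operatorname{Var}_v(i_t)\le t\,\mathbb E_v\log^2(p_v/q_{t-1})(z_t).
\tag{4}
$$

Third, let $\widehat S$ be any data set of size $N$ computed from $S_1$, possibly at random. Under the joint law, including $v\sim\pi$,
$$
\Pr\big(i_N(v;\widehat S)>i_n(v;S_1)+\tau\big)\le e^{-\tau}.
\tag{5}
$$
To see this, reweight the law of $(v,S_1)$ by $e^{-i_n}$. The result is dominated by the product of its marginals. Hence $\mathbb E\,e^{i_N(v;\widehat S)-i_n(v;S_1)}\le1$, and Markov's inequality applies.

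Real observations increase the information density, whereas (5) says that generated ones cannot. The next lemma compares this increase with sampling fluctuations and with the effect of a perturbation.

**Lemma 2.** *Let $1\le m\le n$, $N=n+m$, $B\ge1$ and $\delta\ge n^{-1/2}$. Let $(p_v)_{v\in V}$ be finitely many positive densities, and put $f_{vw}=\log(p_v/p_w)$. Assume:*

*(a) $H^2(p_v,p_w)\ge\delta^2/B$ and $\chi^2(p_v\|p_w)\le B\delta^2$ for $v\ne w$.*

*(b) $\log|V|\ge6Bn\delta^2$.*

*(c) If $\gamma>0$, there is a set $\mathcal R$ with $P_v^{\otimes N}(\mathcal R)\ge0.9$ for all $v$, such that for all $S,S'\in\mathcal R$ and all $v,w$,*
$$
\Big|\sum_j\big(f_{vw}(z_j)-f_{vw}(z_j')\big)\Big|\le BN\Lambda\delta\,\Delta(S,S').
$$

*If this family has an amplifier from $n$ to $N$ examples with radius $\gamma$ and error $1/2$, then*
$$m\le C_B(\sqrt n+n\Lambda\gamma)/\delta .$$

*Proof.* Take $\pi$ uniform.

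*Fluctuations.* For $x>0$ we have $\log^2x\le x-2+1/x$. Therefore $\mathbb E_p\log^2(p/q)\le\chi^2(p\|q)$. By convexity, $\chi^2(p_v\|q_t)\le B\delta^2$ for every $t$. Now (4) gives $\operatorname{Var}_v(i_t)\le tB\delta^2$.

*Drift.* By (3),
$$
G_v:=\mathbb E_vi_N-\mathbb E_vi_n=\sum_{t=n}^{N-1}\mathbb E_v\mathrm{KL}(p_v\|q_t)\in[0,mB\delta^2].
$$
By (a), (b) and Fano's inequality, any estimator of $v$ from at most $2n$ samples errs with probability at least $1/2$. The member of the family nearest to $q_t$ is such an estimator. Hence $H^2(p_v,q_t)\ge\delta^2/(4B)$ with probability at least $1/2$, and the average of $G_v$ is at least $m\delta^2/(8B)$. It follows that at least a fraction $1/(16B^2)$ of the indices satisfy
$$
G_v\ge m\delta^2/(16B).
\tag{6}
$$

*Perturbation.* Let $S$ be the amplifier's output. If $\gamma=0$, put $\widehat S=S$. Otherwise fix a dense sequence in $\mathcal R$, and let $\widehat S$ be its first element within $2\gamma$ of $S$, or $S$ itself if there is none. If $S^*\in\mathcal R$ and $\Delta(S,S^*)\le\gamma$, then $\widehat S\in\mathcal R$ and $\Delta(\widehat S,S^*)\le3\gamma$. Since
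$$i_N(v;\cdot)=-\log\sum_w\pi_w\exp\Big(-\sum_jf_{vw}(z_j)\Big),$$
condition (c) gives
$$
i_N(v;\widehat S)\ge i_N(v;S^*)-3BN\Lambda\delta\gamma .
\tag{7}
$$
For each $v$, this holds with probability at least $0.4$, also when $\gamma=0$.

*Conclusion.* Put $\tau=\log(160B^2)$. By (5), some $v$ satisfying (6) has $i_N(v;\widehat S)\le i_n(v;S_1)+\tau$ with probability at least $0.9$. Fix this $v$. By Chebyshev's inequality, each of $i_N(v;S^*)$ and $i_n(v;S_1)$ is within $\delta\sqrt{10NB}$ of its mean with probability at least $0.9$.

These three events and (7) have a common outcome. At that outcome,
$$
\frac{m\delta^2}{16B}\le2\delta\sqrt{10NB}+3BN\Lambda\delta\gamma+\tau .
$$
The claim follows from $N\le2n$ and $\delta\sqrt n\ge1$. ∎

### 6.3 Finding a hard family

The next lemma is the Le Cam–Birgé risk bound in contrapositive form.

**Lemma 3.** *Let $\rho$ be a metric on a class $\mathcal Q$, with finite minimax $\rho^2$-risk $r_t$. Suppose any two members at distance $u$ can be tested from $t$ samples with errors at most $2e^{-\kappa tu^2}$, uniformly over the balls of radius $u/4$ around them. There are $c,C>0$, depending only on $\kappa$, with the following property. If $tr_t\ge C$, then for some $\delta\ge c\sqrt{r_t}$ the class contains a $\delta$-separated set of diameter at most $4\delta$ with at least $e^{\kappa t\delta^2/8}$ elements.*

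*Proof.* Suppose no such set exists at any scale $\delta\ge\delta_0$, where $t\delta_0^2\ge1$. Then each ball of radius $2\delta$ is covered by $e^{\kappa t\delta^2/8}$ balls of radius $\delta$. Take a maximal $\delta_0$-separated net. Iterating the covering bound, a ball of radius $2^j\delta_0$ contains at most $\exp(\kappa t4^j\delta_0^2/8)$ net points.

Test all pairs of net points. Score each point by the supremum of its distances to the points that beat it. Output a point whose score is minimal up to $\delta_0$.

Let $Q^*$ be a net point within $\delta_0$ of the truth. For $j\ge2$, the probability that $Q^*$ loses to a point at distance in $[2^j\delta_0,2^{j+1}\delta_0)$ is at most $2\exp(-\kappa t4^j\delta_0^2/2)$. If the output differs from $Q^*$, one of the two beats the other. Their distance is thus at most the score of $Q^*$ plus $\delta_0$.

Summing over $j$ gives $r_t\le C'\delta_0^2$. The choice $\delta_0^2=r_t/(2C')$ is a contradiction. ∎

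Under A1, the testing hypothesis holds for the $L^2(\lambda)$ distance. To test $p$ against $q$, threshold the sample mean of $p-q$ halfway between its two expectations. The margin is at least $u^2/4$, the variance is at most $bu^2$, and $|p-q|\le b$. Bernstein's inequality gives the required bound.

### 6.4 Proof of (ii)

Let $t=An$, where $A$ is a sufficiently large constant integer.

*Larger outputs.* Suppose an amplifier with radius $\gamma$ and error $1/10$ adds at least $m$ examples. Keep a uniformly random subset of $n+m$ positions. By Markov's inequality, the result has radius $2\gamma$ and error at most $1/10+1/4$. So whenever Lemma 2 excludes some $m\le n$ at radius $2\gamma$, we have $n_2^*(\gamma)<m$.

*The case $\gamma=0$.* Here $D_t=nr_t$, where $r_t$ is the squared $L^2$ risk. Apply Lemma 3. Under A1, both $H^2$ and $\chi^2$ are comparable to squared $L^2$ distance, so (a) holds. For large $A$, condition (b) holds too. If $D_t$ is large, then $n\delta^2\ge1$, and Lemma 2 gives $n_2^*(0)\le C\sqrt n/\delta\le C'n/\sqrt{D_t}$.

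*One frequency band.* Now let $\gamma>0$. For an integer $\Lambda\ge2$, let $F_\Lambda$ be the Fejér kernel, with multiplier $\prod_i(1-|k_i|/\Lambda)_+$. It is a probability density, so $\mathcal P*F_\Lambda\subset\mathcal P$ by A2. Let $r(\Lambda)$ be the minimax squared $L^2$ risk of this subclass from $t$ samples, and put
$$
E(\Lambda)=\frac{r(\Lambda)}{1/n+\gamma^2\Lambda^2}.
$$
We claim that, whenever $E(\Lambda)$ exceeds a large constant,
$$
n_2^*(\gamma)\le Cn/\sqrt{E(\Lambda)}.
\tag{8}
$$

Apply Lemma 3 to the subclass. As before, (a) holds with a constant $B$, and we keep exactly $\lceil e^{6Bn\delta^2}\rceil$ members. It remains to check (c).

Each $p_v$ is a bounded trigonometric polynomial of degree at most $\Lambda$ in each coordinate. Bernstein's inequality for such polynomials and Parseval's identity give
$$\|\nabla p_v\|_\infty\le C\Lambda,\qquad \|\nabla(p_v-p_w)\|_{L^2}\le C\Lambda\delta .$$
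Since
$$
\nabla f_{vw}=\frac{\nabla(p_v-p_w)}{p_v}+\frac{(p_w-p_v)\nabla p_w}{p_vp_w},
$$
we get $\|\nabla f_{vw}\|_\infty\le C\Lambda$ and $\|\nabla f_{vw}\|_{L^2}\le C\Lambda\delta$.

Let $g_{vw}$ be a dimensional constant times the Hardy–Littlewood maximal function of $|\nabla f_{vw}|$, taken within each label. The pointwise Sobolev inequality (Hajłasz, 1996) states that
$$
|f_{vw}(z)-f_{vw}(z')|\le\operatorname{dist}(z,z')\,\big(g_{vw}(z)+g_{vw}(z')\big)
$$
for points with the same label. The maximal inequality gives $g_{vw}\le C_1\Lambda$ and $\|g_{vw}\|_{L^2}\le C_1\Lambda\delta$.

Under any member of the family, $U=g_{vw}^2/(C_1\Lambda)^2$ lies in $[0,1]$ and has mean at most $b\delta^2$. Hence $\mathbb Ee^U\le e^{2b\delta^2}$, and
$$
\Pr\Big(\sum_{j\le N}U(z_j)>2bN\delta^2+x\Big)\le e^{-x}.
$$
Take $x=2\log|V|+3\le CN\delta^2$ and a union bound over pairs. The set
$$
\mathcal R=\Big\{S:\ \tfrac1N\textstyle\sum_jg_{vw}(z_j)^2\le C\Lambda^2\delta^2\ \text{ for all }v,w\Big\}
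$$
has probability at least $0.9$. Cauchy–Schwarz gives (c), with $\Lambda$ multiplied by a constant. Lemma 2 now proves (8).

*Choosing the band.* Let $\Lambda_0$ be the smallest power of two that is at least $\max(2,1/(\gamma\sqrt n))$. Put $\Lambda_j=2^j\Lambda_0$ for $0\le j\le J=\lceil\frac12\log_2n\rceil$.

Adding noise to samples from $p$ produces samples from $p*F_{\Lambda_j}$. On $|k|_\infty\le\Lambda_j/2$, the multiplier is at least $2^{-d}$. These Fourier coefficients of $p$ can therefore be estimated with total squared error $Cr(\Lambda_j)$, up to an arbitrarily small additive term.

Use the estimate for $j=0$ on $0<|k|_\infty\le\Lambda_0/2$. For $j\ge1$, use the $j$th estimate on $\Lambda_j/4<|k|_\infty\le\Lambda_j/2$. On the $j$th band, the weight in $\|\cdot\|_\gamma$ is at most $C/(1/n+\gamma^2\Lambda_j^2)$. The zero frequency is known. Beyond $\Lambda_J/2$ the weight is at most $4$, and we estimate by zero. Thus
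$$
D_t(\gamma)\le C\sum_{j=0}^JE(\Lambda_j)+4b^2 .
$$
If $D_t(\gamma)$ exceeds a large multiple of $\log n$, some $j$ has $E(\Lambda_j)\ge cD_t(\gamma)/\log n$. Inequality (8) completes the proof. Since $D_t$ is nonincreasing in $t$, all large constants may be replaced by a single one. ∎

## 7 Conclusion

The number of real examples that self-generated data can replace is set by how well the distribution can be estimated. An attack weakens the norm in which estimation has to succeed, and this can raise the number from $o(n)$ to infinity.

Our notion of replacement serves all losses and models at once, so a particular learner may keep benefiting beyond $n_2^*$. The results concern sample sizes and make no claim about computation. We do not know whether the factor $\sqrt{\log n}$ in Theorem 1 is necessary for general classes.

## A Proofs for Section 4.2

**Example 1.** The class is closed under adding noise, since convolution preserves the density bounds and contracts every Fourier coefficient.

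Let $\Lambda\asymp n^{1/(2\beta+d)}$, and use empirical Fourier coefficients up to frequency $\Lambda$. For $d\ge3$ we have $\sum_{0<|k|\le\Lambda}|k|^{-2}\le C\Lambda^{d-2}$. The variance and bias therefore give
$$
D_{\lfloor n/2\rfloor}(\gamma)\le C\,\frac{\Lambda^d/n+\Lambda^{-2\beta}}{1/n+\gamma^2\Lambda^2}.
$$
Parts (i) and (iii) of Theorem 1 yield the attainability statements in (1).

Conversely, the minimax squared $L^2$ risk of the class from $An$ samples is at least $cn^{-2\beta/(2\beta+d)}$, the classical rate (see Yang and Barron, 1999). By the deconvolution in Section 6.4, it is at most $Cr(\Lambda)+C\Lambda^{-2\beta}$. Taking $\Lambda$ to be a large multiple of $n^{1/(2\beta+d)}$ forces $r(\Lambda)\ge c'n^{-2\beta/(2\beta+d)}$. Now (8) gives the matching upper bound on $n_2^*$. ∎

**Proposition 2.** Let $\rho^2$ be the stated loss. Under the eigenvalue bounds, the closed forms for Gaussian divergences give $\mathrm{KL}\le C\rho^2$ always. They also give $H^2\asymp\chi^2\asymp\rho^2$ when $\rho$ is below a small constant.

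*Attainability.* Project a nearly minimax estimator onto the convex set of parameters satisfying the eigenvalue bounds. Write $D=D_{\lfloor n/2\rfloor}(\gamma)$. With probability at least $0.97$, its error $\rho$ is small and
$$
\chi^2\big((1-a)P+aQ\,\big\|\,P\big)=a^2\chi^2(Q\|P)\le Ca^2(1+D)(1/n+\gamma^2).
$$
If $\gamma^2\le1/n$, apply Lemma 1 with $P'$ equal to the mixture. Otherwise take $P'=P$ and use the inequality $W_2^2(\cdot,P)\le2b\,\mathrm{KL}(\cdot\|P)$ of Talagrand (1996). This proves (i). Applying the same inequality to $Q$ proves (iii).

*Converse.* We first check the testing hypothesis of Lemma 3 for two members at distance $u$. If their means differ by at least $u/\sqrt2$, threshold the sample mean in that direction. Otherwise, threshold the average of $w_j^\top(\Sigma-\Sigma')w_j$, where $w_j=(z_{2j}-z_{2j-1})/\sqrt2$. The margin is at least $cu^2$, and $\|\Sigma-\Sigma'\|_{\rm op}\le b$. The Hanson–Wright inequality bounds the errors by $2e^{-ctu^2}$.

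Take the family from Lemma 3 with $t=An$. For large $A$, Fano's inequality gives $r_{\lfloor n/2\rfloor}\ge\delta^2/8$. So $\delta$ is small and (a) holds. Keep $\lceil e^{6Bn\delta^2}\rceil$ members, and let $\mu_0$ be the mean of one of them.

Each gradient has the form $\nabla f_{vw}(z)=M(z-\mu_0)+h$ with $\|M\|_F+|h|\le C\delta$. The function $(\sum_j|\nabla f_{vw}(z_j)|^2)^{1/2}$ is $C\delta$-Lipschitz and has mean at most $C\delta\sqrt N$. Since $\log|V|\le CN$, Gaussian concentration bounds it by $C'\delta\sqrt N$ for all pairs at once, with probability at least $0.9$. Call this event $\mathcal R$.

For quadratic $f$,
$$|f(z)-f(z')|\le|z-z'|\,(|\nabla f(z)|+|\nabla f(z')|)/2 .$$
So (c) holds with $\Lambda$ a constant. Lemma 2 and the subsampling step of Section 6.4 give (ii). ∎

## B Proof of Theorem 2

**Part (i).** Fix a finitely supported prior on $\mathcal P$. Put $N=Kn$ and $\tau=\log(2(K+1)/\zeta)$. Let $Q$ be the average of the predictive laws $q_n,\dots,q_{N-1}$, and define
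$$
w=\Pr\big(H^2(p_v,Q)\le3\tau/n\big).
$$
We show that $w\ge\zeta/(2K)$.

Given $v$ and the past, (3) implies
$$
\mathbb E\,e^{-(i_{t+1}-i_t)/2}=1-\tfrac12H^2(p_v,q_t)\le e^{-H^2(p_v,q_t)/2}.
$$
Multiply these bounds and apply Markov's inequality. Except with probability $e^{-\tau}$,
$$
i_N-i_n\ge\sum_{t=n}^{N-1}H^2(p_v,q_t)-2\tau\ge nH^2(p_v,Q)-2\tau ,
$$
where the last step uses convexity. Hence $\Pr(i_N-i_n\le\tau)\le w+e^{-\tau}$. Split the real sample into $K$ blocks of size $n$. By symmetry, this bound holds with $i_n$ computed on any one block.

Let $u$ attain $\eta_K$. For each $v$, choose a quantile $x_v$ with
$$\Pr\nolimits_v(i_n<x_v)\le u\le\Pr\nolimits_v(i_n\le x_v).$$
Consider the test $\{i_N(v;\cdot)\le x_v+\tau\}$. By (5), the amplifier's output passes with probability at least $u-e^{-\tau}$.

Suppose a real sample passes and all $K$ increments exceed $\tau$. Then all $K$ blocks have $i_n<x_v$, and the blocks are independent given $v$. So a real sample passes with probability at most $u^K+K(w+e^{-\tau})$. Comparing the two probabilities,
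$$
\eta_K-\zeta\ge u-u^K-Kw-(K+1)e^{-\tau},
$$
which gives $w\ge\zeta/(2K)$.

Randomized estimators on a finite sample space form a compact convex set. The success probability is affine and upper semicontinuous on this set. By the minimax theorem, one estimator succeeds with probability at least $\zeta/(2K)$ for every $P\in\mathcal P$.

Run it on $J=\lceil6K/\zeta\rceil$ independent samples. With probability at least $0.95$, some output has $H^2\le3\tau/n$. Hellinger selection by pairwise tests (Birgé, 2006) uses $n$ further samples to choose, with probability at least $0.95$, a candidate with $H^2\le C(\min_jH^2(P,Q_j)+\log(20J)/n)$. This proves (i).

**Part (ii).** Take an integer $L\ge1/\zeta$. An example consists of a level $j\in\{0,\dots,L\}$ and $(N+1)^j$ independent draws from an unknown law $\mu$. The level has the known distribution
$$
\Pr(\text{level}\le j)=\Big(\frac{j+1}{L+1}\Big)^{1/n}.
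$$
Let $T_t$ be the largest level among $t$ examples.

If $T_n\ge1$, the amplifier draws $N$ levels from their joint law conditioned on having maximum $T_n-1$. Filling these examples requires at most $N(N+1)^{T_n-1}$ draws from $\mu$. It takes them, without reuse, from one observed example of level $T_n$. If $T_n=0$, its output is arbitrary.

Given its largest level, the output has exactly the correct law. The error is therefore at most the total variation distance between $T_n-1$ and $T_N$. Since $T_n$ is uniform on $\{0,\dots,L\}$, the shift contributes $1/(L+1)$. Moreover, $T_n$ and $T_N$ are the same discretization of $U$ and $U^{1/K}$, for $U$ uniform on $[0,1]$. These two variables are at total variation distance $\eta_K$. The error is thus at most $\eta_K+\zeta$.

Finally, let $\mu$ be uniform on an unknown $k$-subset of $\{1,\dots,k^2\}$, and give the subset a uniform prior. The $M$ examples reveal at most $M(N+1)^L$ of its elements. As $k\to\infty$, the unrevealed part has $\mu$-mass tending to one. Any estimator gives that part expected mass at most $1/(k-1)$ in its marginal for the first draw. The expected total variation error therefore tends to one. ∎

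## C Proof of Theorem 3

Put $L=1+\lceil4\log(1/\gamma)\rceil$, $s^2=\sigma^2/L$, $\sigma_j^2=js^2$ and $N=2n$. Fix a finitely supported prior, indexed by $v$.

*One step.* Let $S_1$ be a sample at noise level $\sigma_j$. Let $S$ be the amplifier's output and $S^*$ the coupled real sample. With $\xi$ an independent standard Gaussian array, $Y=S^*+s\xi$ is a real sample of size $N$ at level $\sigma_{j+1}$.

Let $\mathcal E=\{\Delta(S,S^*)\le\gamma\}$. Set $Y'=Y$ on $\mathcal E$, and $Y'=S+s\xi$ otherwise. Given $(v,S,S^*)$, the law of $Y'$ has relative entropy at most $N\gamma^2/(2s^2)$ with respect to $N(S,s^2I)$. The mutual information therefore satisfies
$$
I(v;Y')\le I(v;S)+I(v;Y'\mid S)\le I(v;S_1)+n\gamma^2/s^2 .
\tag{9}
$$

Let $i_N$ be the information density at level $\sigma_{j+1}$, and put $\varphi=\max(i_N,0)$. For every data set, $\sum_v\pi_ve^{\varphi}\le2$. The Donsker–Varadhan inequality gives
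$$
I(v;Y')\ge\mathbb E\varphi(v;Y')-\log2\ge\mathbb E\big[i_N(v;Y)1_{\mathcal E}\big]-\log2 .
$$
For each $v$, we have $\mathbb E_vi_N\ge0$ and $\Pr_v(\mathcal E)\ge0.9$. Hence
$$
I(v;Y')\ge0.9\,I(v;Y)-\max_v\sqrt{\operatorname{Var}_v(i_N)}-\log2 .
\tag{10}
$$

Let $p$ and $q$ be smoothings, at a common level at least $s$, of two laws on the unit ball. Joint convexity of $\chi^2$ gives $\mathbb E_p(p/q)\le e^{4/s^2}$, and $\mathbb E_p(q/p)=1$. These exponential moment bounds imply $\mathbb E_p\log^2(p/q)\le C/s^4$. By (4), the standard deviation in (10) is at most $C\sqrt n/s^2$. Since $\gamma^2\ge n^{-1/2}$, combining (9) and (10) yields
$$
0.9\,I(v;Y)\le I(v;S_1)+Cn\gamma^2/s^2 .
\tag{11}
$$
This holds for every finitely supported prior.

*Iteration.* Let $W_j$ consist of $2n(j-1)$ noiseless samples, and let $Z_j$ be one fresh sample at level $\sigma_j$. Define $J_j=I(v;Z_j\mid W_j)$. Apply (11) to the posterior given $W_j$, and average.

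Conditional independence given $v$ implies $I(v;S_1\mid W_j)\le nJ_j$.

For any observations $W$ that are independent of a fresh sample $Z$ given $v$, we have $I(v;Z\mid W)=I(v;Z)-I(W;Z)$. This quantity can only decrease when observations are added to $W$ or replaced by their noiseless versions. The chain rule therefore gives $I(v;Y\mid W_j)\ge2nJ_{j+1}$. Thus
$$
1.8\,J_{j+1}\le J_j+C\gamma^2/s^2 .
$$
Convexity of relative entropy gives $J_1\le2/s^2$. Since $1.8^{-(L-1)}\le\gamma^2$,
$$
J_L\le C'\gamma^2/s^2=C'\gamma^2L/\sigma^2 .
$$

The quantity $J_L$ is the Bayes risk $\mathbb E\,\mathrm{KL}(P_\sigma\|Q_\sigma)$ of the posterior mean $Q$ based on $W_L$. Estimators on the finite sample space form a compact convex set, and the risk is continuous and convex in the estimator. The minimax theorem gives one estimator satisfying this bound for every $P\in\mathcal P$. ∎
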